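# Reverse Engineering Depth from the Fluctuations of Neural Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

At infinite width, the depth of a fully-connected network cannot be read from its kernel: on normalized data, one hidden layer with a suitable activation reproduces any NNGP kernel or neural tangent kernel. We ask at what order in the width depth becomes visible, and we show that it is the very next one. For every $L$, the order-$1/\text{width}$ kernel covariances of a network with $L$ hidden layers of ReLU, tanh, GELU or almost any other activation cannot be approximated by networks with fewer layers, whatever their activations, biases and relative widths. Among networks of the same depth, the NNGP kernel and its covariance determine every hidden kernel and every relative width. The proofs rest on the fact that each layer contributes a solution of Fritz John's ultrahyperbolic equation, in coordinates set by the layers beneath it.

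## 1 Introduction

Much of the theory of wide neural networks replaces a network by its NNGP kernel or its neural tangent kernel (NTK) (Lee et al., 2018; Jacot et al., 2018). Simon, Anand and DeWeese (2022) inverted this correspondence for fully-connected networks (FCNs). They proved that every dot-product kernel is the NNGP kernel of some FCN with a single hidden layer, and also the NTK of one. They then built a shallow network that trains like a ReLU network with four hidden layers, and suggested that depth may be unimportant for wide FCNs.

A finite network, however, has a random kernel, and reverse engineering prescribes only its limit. The next most basic statistic is its covariance, which has order $1/n$ at width $n$. One might expect that this too can be mimicked. The shallow construction leaves a free sign at every Hermite degree, and the overall size of the fluctuations can be set by the width. One may also settle for approximate agreement and use any depth below that of the target.

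We therefore ask whether a shallower network can be made to *fluctuate* like a deeper one. *We prove that it cannot: at order $1/n$, not even one layer can be removed.*

Our contributions are the following.

- We prove a strict depth hierarchy for the leading covariances of both kernels. It holds at every depth, rules out approximate as well as exact matching, and allows the shallower network arbitrary activations.
- We prove that the NNGP kernel and its covariance determine each layer of a network of given depth, apart from the constant term and the Hermite signs of its activation.
- We give an explicit differential test that separates one hidden layer from several, for all non-affine activations.

### 1.1 Related Work

The Hermite description of limiting kernels goes back to Daniely et al. (2016). Bietti and Bach (2021) and Holzmüller and Schölpple (2026) showed that the function spaces of these kernels are often insensitive to depth. Our question is prompted by the exact deep–shallow equivalence of Simon et al. (2022).

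The map from architecture to finite-width corrections is well studied (Yaida, 2020; Hanin and Nica, 2020; Roberts et al., 2022; Hanin, 2022; Guillen et al., 2026; Nica and Ortmann, 2026). A main finding is that fluctuations at criticality grow like depth divided by width. This does not identify the depth, since a narrower shallow network can have fluctuations of the same size. The closest result we know is due to Naveh et al. (2021, Appendix I). They observed that the fourth cumulant distinguishes a convolutional network from a locally connected one with the same NNGP kernel. That is a comparison of two specified architectures, whereas we separate a network from the closure of all shallower ones.

Depth separations (Eldan and Shamir, 2016; Safran, 2026) and identifiability theorems (Fefferman, 1994) usually concern a function computed with particular weights. Ours concern averages over the weights.

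We use several classical tools: the Gaussian differentiation formula of Price (1958), the equation of John (1938), hypercontractivity (Nelson, 1973), and the Wronskian test for linear dependence. The proof of Lemma 3.5 is the standard good-filtration argument from the theory of $D$-modules (Coutinho, 1995).

## 2 Theoretical Background

### 2.1 Preliminaries and Notation

Inputs are unit vectors in $\mathbb R^d$ with $d\ge4$. An FCN with $L$ hidden layers computes

$$z^{(1)}=\sigma_w\,\omega^{(1)}x+\sigma_1\beta^{(1)},\qquad z^{(\ell+1)}=n_\ell^{-1/2}\,\omega^{(\ell+1)}\phi_\ell(z^{(\ell)})+\sigma_{\ell+1}\beta^{(\ell+1)},$$

where $\sigma_w>0$ and the trainable parameters $\omega,\beta$ start as independent standard Gaussians. The output $z^{(L+1)}$ has at least two coordinates. The hidden widths are $n_\ell=n/w_\ell$, for constants $w_\ell>0$.

Activations may differ between layers, so the remaining weight scales can be absorbed into them. In the same way, we rescale so that every hidden preactivation has unit variance at infinite width. Neither step changes the map from parameters to outputs. We write $\gamma$ for the standard Gaussian measure and assume the following throughout.

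**Assumption 2.1.** Each $\phi_\ell$ is non-constant and locally absolutely continuous, with $\phi_\ell,\phi_\ell'\in L^4(\gamma)$.

The fourth moments are needed for the covariances below to be finite.

A covariance of two kernel entries involves four inputs $x_1,\dots,x_4$. We write their Gram matrix as

$$C=\begin{pmatrix}1&a&s&p\\ a&1&q&t\\ s&q&1&b\\ p&t&b&1\end{pmatrix},\qquad X=(s,t,p,q),$$

and always take $|a|,|b|<1$. The positive definite matrices of this form make up a convex open set $\mathcal E\subset\mathbb R^6$. A *PSD series* is a power series with nonnegative, summable coefficients. Scalar functions act on matrices entrywise.

### 2.2 Neural Network Kernels and Their Fluctuations

**Limiting kernels.** Let $\tau_\phi(c)=\mathbb E[\phi(u_1)\phi(u_2)]$, where $u_1,u_2$ are standard Gaussians with correlation $c$. Starting from $K_1=\Theta_1=\sigma_w^2c+\sigma_1^2$, set

$$K_{\ell+1}=\tau_{\phi_\ell}(K_\ell)+\sigma_{\ell+1}^2,\qquad \Theta_{\ell+1}=K_{\ell+1}+\tau_{\phi_\ell'}(K_\ell)\,\Theta_\ell .$$

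The NNGP kernel is $K_{L+1}$ and the NTK is $\Theta_{L+1}$. We call $K_1,\dots,K_L$ the *hidden kernels*. They are non-constant PSD series with $K_\ell(1)=1$. Since $\tau_{\phi'}=\tau_\phi'$, we have

$$\Pi_\ell:=\prod_{j=\ell+1}^{L}\tau_{\phi_j'}(K_j)=\frac{K_{L+1}'}{K_{\ell+1}'}.$$

**Fluctuations.** Let $\hat K$ be the empirical NNGP kernel, that is, the covariance of an output given the hidden layers. Let $\hat\Theta_{12}(x,x')=\nabla z^{(L+1)}_1(x)\cdot\nabla z^{(L+1)}_2(x')$ be the empirical NTK between two different outputs. We study the leading coefficients in

$$\operatorname{Cov}\big(\hat K(x_1,x_2),\hat K(x_3,x_4)\big)\approx \frac{V(C)}n,\qquad \operatorname{Cov}\big(\hat\Theta_{12}(x_1,x_2),\hat\Theta_{12}(x_3,x_4)\big)\approx\frac{B(C)}n .$$

A network that matches the covariance of the full NTK must in particular match $B$.

Layerwise recursions for $V$ and $B$ are derived, at a physics level of rigor, by Yaida (2020) and Roberts et al. (2022, Chapters 4 and 8). Hanin (2022) treats the NNGP expansion rigorously for polynomially bounded activations. To state the unrolled recursions, put

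$$M_\phi(C)=\mathbb E_{u\sim\mathcal N(0,C)}[\phi(u_1)\phi(u_2)\phi(u_3)\phi(u_4)],$$

$$F_{\ell,a}(u_1,u_2)=\Pi_\ell(a)\,\phi_\ell(u_1)\phi_\ell(u_2)+\Lambda_\ell(a)\big(\phi_\ell(u_1)^2+\phi_\ell(u_2)^2\big).$$

Here $\Lambda_\ell(a)$ is the derivative of the limiting NNGP kernel at $(x_1,x_2)$ with respect to the variance of $z^{(\ell+1)}(x_1)$, and $\Lambda_L=0$. Its value plays no role in our proofs. Then

$$V(C)=\sum_{\ell=1}^L w_\ell\operatorname{Cov}_{u\sim\mathcal N(0,K_\ell(C))}\big(F_{\ell,a}(u_1,u_2),\,F_{\ell,b}(u_3,u_4)\big),\tag{1}$$

$$B(C)=\sum_{\ell=1}^L w_\ell\,\Theta_\ell(a)\Theta_\ell(b)\,\Pi_\ell(s)\Pi_\ell(t)\,M_{\phi_\ell'}(K_\ell(C)).\tag{2}$$

For $L=1$, the covariances equal $V/n$ and $B/n$ exactly at every width. In general we take (1) and (2) as definitions, so no proof below depends on the sense in which the expansion holds.

Expanding (1) gives

$$V(C)=\sum_{\ell=1}^L w_\ell\,\Pi_\ell(a)\Pi_\ell(b)\,M_{\phi_\ell}(K_\ell(C))+R(C),\qquad \partial_s\partial_tR=\partial_p\partial_qR=0.\tag{3}$$

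Indeed, each term of $R$ either is independent of $X$ or omits one of $u_1,\dots,u_4$. It therefore depends on at most one of $s,t$ and at most one of $p,q$.

### 2.3 Hermite Polynomials

Let $h_j$ be the orthonormal Hermite polynomials and write $\phi=\sum_j\hat\phi_jh_j$. Then $\tau_\phi(c)=\sum_j\hat\phi_j^2c^j$, and the coefficients of $\phi'$ are $\sqrt{j+1}\,\hat\phi_{j+1}$.

**Definition 2.2.** A sequence is *negligible* if it is $O(j^{-\varepsilon j})$ for some $\varepsilon>0$. An activation is *broadband* if its Hermite coefficients are not negligible.

If $\phi$ is broadband, so is $\phi'$. An activation that is not broadband must be an entire function of order less than two (Appendix A). The following activations are therefore broadband at every input scale:

- ReLU, leaky ReLU, ELU, tanh, sigmoid, softplus and Swish, which are not entire;
- erf and GELU, which have order exactly two.

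Polynomials and sinusoids are not broadband.

For $\phi\in L^4(\gamma)$, the function $M_\phi$ is real analytic on $\mathcal E$ (Appendix A). View a partial derivative $\partial^\nu$ in the entries of $C$ as a loopless multigraph on $\{1,2,3,4\}$, with vertex degrees $d_i$. Then

$$\partial_s\partial_tM_\phi=\partial_p\partial_qM_\phi=\partial_a\partial_bM_\phi,\qquad \partial^\nu M_\phi(I)=\prod_{i=1}^4\sqrt{d_i!}\;\hat\phi_{d_i}.\tag{4}$$

Such a multigraph exists whenever $\sum_i d_i$ is even and no $d_i$ exceeds the sum of the other three.

## 3 Theoretical Results

We compare a target network with a second network, whose quantities carry tildes.

> **Theorem 3.1 (No layer can be removed).** Let the target have $L$ hidden layers, each with a broadband activation. There are a finite set $\mathcal C$ of Gram matrices and a constant $\delta>0$ such that every FCN with fewer than $L$ hidden layers satisfies
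> $$\max_{C\in\mathcal C}|\tilde V(C)-V(C)|\ge\delta\qquad\text{and}\qquad\max_{C\in\mathcal C}|\tilde B(C)-B(C)|\ge\delta .$$
>
> **Theorem 3.2 (Recovering the layers).** Let the target be as above, and let the second network have $L$ hidden layers.
>
> (a) If $\tilde V=V$ or $\tilde B=B$, then $\tilde K_\ell$ is an affine function of $K_\ell$ for every $\ell\le L$.
>
> (b) If $\tilde V=V$ and the two NNGP kernels agree, then $\tilde K_\ell=K_\ell$ and $\tilde w_\ell=w_\ell$ for every $\ell\le L$. In particular, the Hermite coefficients of $\tilde\phi_\ell$ and $\phi_\ell$ of positive degree agree up to sign.
>
> **Proposition 3.3 (A test for one hidden layer).** Let $\Box=\partial_s\partial_t-\partial_p\partial_q$. If $L=1$, then $\Box V=\Box B=0$ on $\mathcal E$. If $L\ge2$ and no activation is affine, then $\Box V>0$ and $\Box B>0$ whenever $0<a=b=p=q<s=t<1$.

We prove Theorem 3.1 here from three lemmas. The lemmas are proved in Appendix B, and the other two results in Appendix C.

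The first lemma says that a layer with hidden kernel $g$ contributes a solution of John's equation $\Box E=0$, written in the coordinates $g(s),g(t),g(p),g(q)$.

**Lemma 3.4.** *Let $g$ be a non-constant PSD series with $g(1)=1$, fix $a,b$, and let*

$$E(X)=\mathbb E_{u\sim\mathcal N(0,g(C))}[F(u_1,u_2)\,G(u_3,u_4)],$$

*where $F$ and $G$ are square integrable. Then $E$ is real analytic wherever $C\in\mathcal E$, and*

$$g'(p)g'(q)\,\partial_s\partial_tE=g'(s)g'(t)\,\partial_p\partial_qE.\tag{5}$$

*If $|a|,|b|<1/3$, then $E$ extends holomorphically to the polydisc $\mathbb D=\{|s|,|t|,|p|,|q|<1/3\}$, where $|E|\le\|F\|_2\|G\|_2$.*

Fix an open box $\Omega\subset(0,1/3)^4$ and a set $\mathcal P$ of pairs $(a,b)$. A *family* is a function $U(X;a,b)$ that is real analytic in $X\in\Omega$ for each $(a,b)\in\mathcal P$. It has *type* $\theta$ if it is annihilated by an operator

$$(1-\theta)\,\partial_s\partial_t-\theta\,\partial_p\partial_q+(\text{terms of order at most one in }X),$$

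where $\theta$ and the other coefficients are analytic functions of $X$ alone. Thus (5) gives the type

$$\theta_g=\frac{g'(s)g'(t)}{g'(s)g'(t)+g'(p)g'(q)}.$$

A family is *degenerate* if, for some $k\ge1$ and on some smaller box,

$$(\partial_s\partial_t)^kU=\sum_{|\mu|<2k}r_\mu(X)\,\partial_X^\mu U\qquad\text{for all }(a,b)\in\mathcal P,\tag{6}$$

with analytic coefficients $r_\mu$. Type and degeneracy are preserved when $U$ is multiplied by a function of $(a,b)$, or by a nowhere vanishing analytic function of $X$. Degeneracy is also preserved by analytic changes of variable that act on each coordinate separately.

The next two lemmas say that only a degenerate term can be cancelled by terms of other types, and that broadband layers are never degenerate.

**Lemma 3.5.** *Suppose that $U_0+U_1+\dots+U_m=0$, where $U_j$ has type $\theta_j$. If $\theta_0\not\equiv0$ and $\theta_0\not\equiv\theta_j$ for all $j\ge1$, then $U_0$ is degenerate.*

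**Lemma 3.6.** *Let $N$ be real analytic on $\mathcal E$ with $\partial_s\partial_tN=\partial_a\partial_bN$. Suppose that $N$ satisfies (6) on some open box in $\mathcal E$. Then for each fixed $\nu$, the sequence*

$$(j!)^{-2}\,\partial^\nu(\partial_s\partial_t)^jN(I)$$

*is negligible. In particular, by (4), $M_\phi$ is not degenerate on any open box if $\phi$ is broadband.*

**Proof of Theorem 3.1.** Let $T$ stand for either $V$ or $B$. It suffices to find $\mathcal C$ and $\delta$ for each separately.

*Step 1: every layer contributes a positive term.* In any FCN, the $\ell$-th summand of (1) or (2) has the form

$$v(s)v(t)\;\mathbb E_{u\sim\mathcal N(0,g(C))}[H_a(u_1,u_2)\,H_b(u_3,u_4)],\tag{7}$$

where $g=K_\ell$ and $v$ is a PSD series with $v(1)=1$.

- For $V$, take $v=1$ and $H_a=\sqrt{w_\ell}\,(F_{\ell,a}-\mathbb EF_{\ell,a})$.
- For $B$, take $v=\Pi_\ell/\Pi_\ell(1)$ and $H_a=\sqrt{w_\ell}\,\Pi_\ell(1)\Theta_\ell(a)\,\phi_\ell'(u_1)\phi_\ell'(u_2)$.

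Let $C_a$ be the Gram matrix with $x_3=x_1$, $x_4=x_2$ and $x_1\cdot x_2=a$. At $C_a$, the term (7) equals $\|H_a\|_2^2$.

*Step 2: passing to a limit.* Suppose the theorem fails for $T$. There are countably many rational Gram matrices. Hence there is a sequence of FCNs, with a common number $L'<L$ of hidden layers, such that $\tilde T\to T$ at every rational Gram matrix. For rational $a$, the values $\tilde T(C_a)$ are then bounded. By Step 1, so is $\|H_a\|_2$ in each layer.

Let $\mathcal P$ be the set of rational points in $(0,1/3)^2$. Lemma 3.4, Montel's theorem and a diagonal argument give a subsequence along which, in each layer, $v$ converges locally uniformly in the unit disc, and the expectation in (7) converges locally uniformly on $\mathbb D$ for all $(a,b)\in\mathcal P$. The limit of $v$ has nonnegative coefficients, so it is either identically zero or positive on $(0,1/3)$.

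*Step 3: the limiting terms have types.* The hidden kernels $g$ may behave badly along the sequence. To control them, consider $m(c)=c\,g''(c)/g'(c)$. Since $g'$ has nonnegative coefficients, $m$ is nonnegative and nondecreasing on $(0,1)$.

Pass to a subsequence along which $m(c)$ converges in $[0,\infty]$, for every rational $c\in(0,1)$ and every layer. Each layer has a threshold below which the limit is finite and above which it is infinite. Choose an interval $[r_0,r_1]\subset(0,1/3)$ with rational endpoints that contains no threshold, and define $\Omega$ by

$$r_0<p,q<\tfrac12(r_0+r_1)<s,t<r_1 .$$

For each layer, one of two cases occurs.

- *The values $m(r_1)$ are bounded by some $m_0$.* Then $g'(c)/g'(r_1)$ has modulus at most $1$ for complex $|c|\le r_1$, and is at least $(c/r_1)^{m_0}$ on $(0,r_1)$. Along a subsequence it converges to a positive analytic function on $(0,r_1)$. So $\theta_g$ converges on $\Omega$ to an analytic function.
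- *The values $m(r_0)$ tend to infinity.* Then $g'(s)/g'(p)\ge(s/p)^{m(r_0)}\to\infty$ and $g'(t)\ge g'(q)$. So $\theta_g\to1$ on $\Omega$.

Derivatives of the expectations also converge, so in both cases we can pass to the limit in (5), after dividing by $g'(s)g'(t)+g'(p)g'(q)$. Each limiting expectation therefore has a type, and so does its product with the limit of $v(s)v(t)$. These $L'$ products sum to $T$ at rational $X$, and hence on all of $\Omega\times\mathcal P$.

*Step 4: counting types.* By (2) and (3), $T$ is also a sum of $L$ terms of types $\theta_{K_1},\dots,\theta_{K_L}$, together with a term $R$ of type $1$ when $T=V$. We have $0<\theta_{K_\ell}<1$. Moreover, $\theta_g\equiv\theta_{\tilde g}$ only if $g'/\tilde g'$ is constant, as one sees by varying $s$ alone. For $\ell<j$, the ratio

$$K_j'/K_\ell'=\prod_{i=\ell}^{j-1}\tau_{\phi_i}'(K_i)\tag{8}$$

is strictly increasing on $(0,1)$, because no $\phi_i$ is affine. The $L$ types of the target are therefore distinct.

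Since $L'<L$, some $\theta_{K_\ell}$ is missing from the types found in Step 3. Subtract the two decompositions of $T$. By Lemma 3.5, the $\ell$-th term of (3) or (2) is degenerate. Divide this term by its positive prefactors, extend (6) from $\mathcal P$ to $(0,1/3)^2$ by continuity, and take the entries of $K_\ell(C)$ as new variables. It follows that $M_{\phi_\ell}$ or $M_{\phi_\ell'}$ is degenerate on an open box in $\mathcal E$. This contradicts Lemma 3.6. ∎

**Depth strictly increases expressivity at order $1/n$.** Let $\mathcal V_L$ be the closure, in the topology of pointwise convergence, of the set of functions $V$ of FCNs with $L$ hidden layers. Appending an identity layer with $w_{L+1}\to0$ shows that $\mathcal V_L\subset\mathcal V_{L+1}$. Theorem 3.1 then gives

$$\mathcal V_1\subsetneq\mathcal V_2\subsetneq\mathcal V_3\subsetneq\cdots,$$

and ReLU networks witness every strict inclusion. The same holds for $B$. For the limiting kernels, by contrast, one hidden layer already gives everything.

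**Mimic networks agree only to leading order.** Consider the ReLU network with four hidden layers that Simon et al. (2022) imitate. Networks with one, two or three hidden layers all stay a fixed distance from its $V$ and $B$ on one finite set of inputs. This holds even if they are allowed to get the limiting kernel wrong.

**The gap to one hidden layer is explicit.** Fix $a=b$ and take a smooth bump function $\chi(X)\ge0$ supported where $\Box T>0$. Proposition 3.3 and integration by parts show that every shallow network satisfies

$$\sup_{\operatorname{supp}\chi}|T-\tilde T|\ \ge\ \frac{\int\chi\,\Box T\,dX}{\int|\Box\chi|\,dX}>0 .$$

This bound also covers deep polynomial and sinusoidal targets.

**The free signs become visible.** With one hidden layer and no biases, $V=w_1\big(M_\phi(C)-\tau_\phi(a)\tau_\phi(b)\big)$. By (4), $M_\phi$ determines $\hat\phi_i\hat\phi_j^3$ for all $i<j$ of equal parity. Of all the sign choices that realize a given kernel, only $\pm\phi(\pm z)$ therefore have the same $V$ as $\phi$ at a given width.

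**Some hypothesis on the target is necessary.** With identity activations and no biases, $V=(\sum_\ell w_\ell)(st+pq)$. A single narrower linear layer reproduces this exactly.

## 4 Conclusions

The limiting kernel of an FCN can always be attributed to one hidden layer, but the covariance of the kernel records each layer separately. For broadband activations it determines the least possible depth, even when approximation is allowed. Together with the NNGP kernel, it determines the hidden kernels and relative widths at that depth.

Three questions remain open. The constant $\delta$ in Theorem 3.1 comes from compactness, and we do not know how it scales with $L$. We do not know whether the full hierarchy holds for polynomial and sinusoidal targets. Finally, we have recovered the Hermite signs only for one hidden layer, and it is natural to ask whether the covariance determines them at every depth.

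## A Review of Gaussian Expectations

In the appendices, $A$ denotes a constant whose value may change from line to line.

**Negligible coefficients.** Let $Z\sim\gamma$. The formula $\sqrt{j!}\,h_j(z)=\mathbb E(z+iZ)^j$ and the bound $\|Z\|_j\le\sqrt j$ give

$$|h_j(z)|\le e^{j/2}\big(1+|z|/\sqrt j\big)^j\qquad(z\in\mathbb C,\ j\ge1).$$

If $\hat\phi_j=O(j^{-\varepsilon j})$, the $j$-th term of the Hermite series is therefore at most $A^jj^{-\varepsilon j}(1+|z|^jj^{-j/2})$. So $\phi$ is entire of order at most $(\frac12+\varepsilon)^{-1}<2$.

We also note that $(\hat\phi_j)$ is negligible exactly when $\tau_\phi$ is entire of finite order. This is the usual formula for the order in terms of Taylor coefficients.

**Analyticity of $M_\phi$.** Write $C\in\mathcal E$ as $r^2C_0+(1-r^2)I$, with $0<r<1$ and $C_0$ a correlation matrix. Let $\mathsf T_rf(z)=\mathbb Ef(rz+\sqrt{1-r^2}Z)$. For $f\ge0$, Hölder's inequality and Nelson's hypercontractive inequality give

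$$M_f(C)=M_{\mathsf T_rf}(C_0)\le\|\mathsf T_rf\|_4^4\le\|f\|_{1+3r^2}^4 .$$

Take $f=|\phi|^{4/(1+3r^2)}$. Then $\prod_i\phi(u_i)$ has a finite moment of order greater than one under $\mathcal N(0,C)$. It therefore remains integrable after multiplication by $e^{\varepsilon|u|^2}$ for small $\varepsilon$. Consequently $M_\phi$ is holomorphic on a complex neighborhood of $C$ that does not depend on $\phi$, and is bounded there by $A\|\phi\|_4^4$.

We may thus differentiate under the integral. On the Gaussian density, differentiation in $C_{ij}$ acts as $\partial_{u_i}\partial_{u_j}$. This gives (4).

**A shared Gaussian component.** Let $\psi\in L^4(\gamma)$, $0\le\rho<1$ and $\zeta\sim\gamma$. Let $f_j(\zeta)$ be the $j$-th Hermite coefficient of $\psi_\zeta(z)=\psi(\sqrt\rho\,\zeta+\sqrt{1-\rho}\,z)$. Conditioning on $\zeta$ gives

$$\tau_\psi(\rho+(1-\rho)c)=\sum_j\mathbb E[f_j^2]\,c^j,\qquad M_\psi(\rho+(1-\rho)C)=\mathbb E\,M_{\psi_\zeta}(C).\tag{9}$$

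By the bound above, the second identity may be differentiated under the expectation. Differentiating the Gaussian density in the definition of $f_j$ gives

$$f_j'=\kappa\sqrt{j+1}\,f_{j+1},\qquad\kappa=\sqrt{\rho/(1-\rho)}.\tag{10}$$

## B Proofs of Lemmas 3.4, 3.5 and 3.6

**Proof of Lemma 3.4.** Let $S_1,S_2$ be the diagonal $2\times2$ blocks of $g(C)$, which do not depend on $X$. Put

$$Y=\begin{pmatrix}g(s)&g(p)\\ g(q)&g(t)\end{pmatrix},\qquad \Xi=S_1^{-1/2}\,Y\,S_2^{-1/2}.$$

Whiten both pairs of variables and expand $F$ and $G$ in Hermite polynomials. This gives

$$E=\sum_{k\ge0}\langle F_k,\Xi^{\otimes k}G_k\rangle ,$$

where $F_k,G_k$ are symmetric tensors independent of $X$, with $\sum|F_k|^2=\|F\|_2^2$ and $\sum|G_k|^2=\|G\|_2^2$. The series is holomorphic in $X$ and bounded by $\|F\|_2\|G\|_2$ wherever $\|\Xi\|<1$.

For complex $X$, make $C$ Hermitian by conjugating its lower left block. If $C\succ0$, then $g(C)\succ0$ by the Schur product theorem, and so $\|\Xi\|<1$. This applies near every point of $\mathcal E$. When $|a|,|b|<1/3$, it applies throughout $\mathbb D$ by diagonal dominance.

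Symmetric tensors are spanned by tensor powers. Each term of the series is therefore a linear combination of functions $(y^\top Yy')^k$ with $y,y'\in\mathbb R^2$. On these, $\partial_{Y_{11}}\partial_{Y_{22}}$ and $\partial_{Y_{12}}\partial_{Y_{21}}$ agree. The chain rule gives (5). ∎

**Proof of Lemma 3.5.** We may assume $m\ge1$. Let $\mathbb K$ be the field of fractions of the real analytic functions on $\Omega$. Let $\mathcal D$ be the ring of differential operators in $X$ with coefficients in $\mathbb K$, and let $\mathcal D_e$ consist of those of order at most $e$. This ring acts on maps $\mathcal P\to\mathbb K$, and in particular on families. Put

$$\mathcal M_e=\sum_{j\ge1}\mathcal D_eU_j,\qquad \mathcal N_e=\mathcal M_e\cap\mathcal DU_0,\qquad\mathcal M_{-1}=\mathcal N_{-1}=0 .$$

The graded space $\bigoplus_e\mathcal M_e/\mathcal M_{e-1}$ is a finitely generated module over the ring of symbols $\mathbb K[\xi_s,\xi_t,\xi_p,\xi_q]$. By Hilbert's basis theorem, its submodule $\bigoplus_e\mathcal N_e/\mathcal N_{e-1}$ has finitely many homogeneous generators. Choose representatives for them. These all lie in $\mathcal D_{e_0}U_0$ for some $e_0\ge0$, and induction on $e$ gives

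$$\mathcal N_e\subset\mathcal D_{e+e_0}U_0 .$$

Let $P_j$ be the operator that gives $U_j$ its type, and let $P=P_1\cdots P_m$. Differential operators commute up to lower order. In $PDU_j$, with $D\in\mathcal D_e$ and $j\ge1$, we can therefore move $P_j$ to the right, where it annihilates $U_j$. Thus $P\mathcal M_e\subset\mathcal M_{e+2m-1}$.

Take $r=e_0+1$ and $k=mr$. Since $U_0\in\mathcal M_0$,

$$P^rU_0\in\mathcal N_{(2m-1)r}\subset\mathcal D_{2k-1}U_0.\tag{11}$$

On the other hand, modulo $\mathcal D_1$,

$$P_j\equiv\frac{\theta_0-\theta_j}{\theta_0}\,\partial_s\partial_t+\frac{\theta_j}{\theta_0}\,P_0 .$$

Hence $P^r\equiv\lambda(\partial_s\partial_t)^k$ modulo $\mathcal DP_0+\mathcal D_{2k-1}$, where $\lambda=\prod_{j\ge1}(1-\theta_j/\theta_0)^r$ is a nonzero element of $\mathbb K$. Together with (11), this gives $(\partial_s\partial_t)^kU_0\in\mathcal D_{2k-1}U_0$. Restricting to a box on which no denominator vanishes gives (6). ∎

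**Proof of Lemma 3.6.** Put $\Delta=\partial_a\partial_b$, so that $\Delta^jN=(\partial_s\partial_t)^jN$. We may assume $N\not\equiv0$. We first carry the relation (6) to a neighborhood of $I$, and then iterate it.

*Moving the relation.* Let $\mathbb F$ be the field of fractions of the real analytic functions on $\mathcal E$. For such a function $G$, let $[G]$ be the infinite row $(\partial_a^i\partial_b^jG)_{i,j\ge0}$. Choose a maximal set $S$ of multi-indices with $|\mu|<2k$ whose rows $[\partial_X^\mu N]$ are linearly independent over $\mathbb F$.

At every point of $\mathcal E$, the rows with $|\mu|<2k$ span a space of dimension at most $|S|$. At points of the given box, this space contains $[\Delta^kN]$, because the coefficients in (6) do not depend on $(a,b)$. So all minors of size $|S|+1$ formed from $[\Delta^kN]$ and the rows indexed by $S$ vanish on the box. By analyticity they vanish on $\mathcal E$. Therefore

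$$[\Delta^kN]=\sum_{\mu\in S}r_\mu\,[\partial_X^\mu N]$$

for some new coefficients $r_\mu\in\mathbb F$. Differentiate entry $(i,j)$ in $a$ and subtract entry $(i+1,j)$. The result is $\sum_{\mu\in S}(\partial_ar_\mu)[\partial_X^\mu N]=0$, so $\partial_ar_\mu=0$. Likewise $\partial_br_\mu=0$.

On a small complex polydisc centered at $I$, write the $r_\mu$ with a common holomorphic denominator. Freeze $(a,b)$ in the $r_\mu$ at a value where this denominator does not vanish identically in $X$. We obtain

$$\Delta^kN=\mathcal RN,\qquad\mathcal R=\sum_{\mu\in S}r_\mu(X)\,\partial_X^\mu .$$

The coefficients of $\mathcal R$ are holomorphic, and the identity holds, away from the zero set $\mathcal Z$ of a nonzero holomorphic function of $X$.

*Iterating the relation.* The operators $\mathcal R$ and $\Delta$ act on different variables, so they commute. Hence

$$\Delta^{km+i}N=\mathcal R^m\Delta^iN\qquad(m\ge1,\ 0\le i<k).$$

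Choose a complex line through $X=0$ that is not contained in $\mathcal Z$. On it, choose a small circle $\Gamma$ centered at $0$ that misses $\mathcal Z$. Fix $\eta>0$ so that the closed $2\eta$-neighborhood of $\Gamma\times\{a=b=0\}$ lies in the polydisc and avoids $\mathcal Z$.

The operator $\mathcal R$ has order at most $2k-1$. Apply Cauchy's estimates $m$ times, shrinking the neighborhood by $\eta/m$ each time, and then once more for $\partial^\nu$. This gives

$$|\partial^\nu\Delta^{km+i}N|\le A^m\,m^{(2k-1)m}\qquad\text{on }\Gamma\times\{a=b=0\}.$$

The function on the left is holomorphic on the whole polydisc. By the maximum principle, the same bound holds at $I$. With $j=km+i$, we get $|\partial^\nu\Delta^jN(I)|\le A^jj^{(2-1/k)j}$. Dividing by $(j!)^2$ leaves at most $A^jj^{-j/k}$, which is negligible. ∎

## C Proofs of Theorem 3.2 and Proposition 3.3

**Proof of Theorem 3.2(a).** By Lemma 3.4, the terms of the second network have types $\theta_{\tilde K_j}$. Step 4 of the proof of Theorem 3.1 shows that every $\theta_{K_\ell}$ occurs among them. So there is a permutation $\ell\mapsto j(\ell)$ with $\tilde K'_{j(\ell)}$ proportional to $K_\ell'$. The ratios (8) are strictly increasing for the target and nondecreasing for any FCN. The permutation must therefore preserve order, so $j(\ell)=\ell$. ∎

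**Proof of Theorem 3.2(b).** By part (a) and the hypothesis, $\tilde K_\ell$ is an increasing affine function of $K_\ell$ for all $\ell\le L+1$. Fix $\ell\le L$ and write

$$\tilde K_\ell=\rho+(1-\rho)K_\ell,\qquad\tilde K_{\ell+1}'=\lambda K_{\ell+1}',\qquad\phi=\phi_\ell,\qquad\psi=\tilde\phi_\ell/\sqrt\lambda .$$

Then $\tilde\Pi_\ell=\Pi_\ell/\lambda$, and $\tau_\psi(\rho+(1-\rho)c)-\tau_\phi(c)$ is constant on an interval. Affine substitutions preserve entire functions of finite order, so $\psi$ is broadband. Exchanging the two networks if necessary, we may assume $0\le\rho<1$. We must show that $\rho=0$ and that $W:=w_\ell/\tilde w_\ell$ equals $1$.

The $\ell$-th terms of (3) for the two networks satisfy the same equation (5). Their difference therefore has type $\theta_{K_\ell}$, and all other terms of $\tilde V-V$ have different types. By Lemma 3.5 and a change of variables,

$$N(C)=M_\psi(\rho+(1-\rho)C)-W\,M_\phi(C)$$

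is degenerate. Let $f_j$ be as in (9), so that $\mathbb Ef_j^2=\hat\phi_j^2$ for $j\ge1$. Lemma 3.6, together with (4) and (9), gives an $\varepsilon>0$ such that

$$\mathbb E\prod_{i=1}^4f_{d_i}=W\prod_{i=1}^4\hat\phi_{d_i}+O(j^{-9\varepsilon j})\tag{12}$$

whenever all $d_i\in\{j,j+1,j+2\}$ and $\sum_i d_i$ is even.

If $\rho=0$, the $f_j$ are constants, and (12) says that $(1-W)\hat\phi_j^4$ is negligible. Then $W=1$, as required. It remains to exclude $\rho>0$. We do so by bounding $\hat\phi_{j+1}$ in terms of $\hat\phi_j$ for large $j$.

*Case 1: $|\hat\phi_j|\ge j^{-\varepsilon j}$.* With $\kappa>0$ as in (10), put

$$f=\frac{f_j}{\hat\phi_j},\qquad\alpha_1=\kappa^2(j+1)\frac{\hat\phi_{j+1}^2}{\hat\phi_j^2},\qquad\alpha_2=\kappa^2\sqrt{(j+1)(j+2)}\;\frac{\hat\phi_{j+2}}{\hat\phi_j}.$$

Then $\mathbb Ef^2=1$ and $\mathbb Ef^4=W+o(1)$. Expand the following squares using (10) and (12). The main terms cancel, leaving

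$$\mathbb E(f'^2-\alpha_1f^2)^2+\mathbb E(ff''-\alpha_2f^2)^2\le Aj^2\,\hat\phi_j^{-8}\,j^{-9\varepsilon j}=o(1).$$

Fix a smooth, compactly supported function $0\le\chi\le1$ with $\mathbb E(1-\chi)^2\le1/(4W+4)$. By Cauchy–Schwarz, $\mathbb E\chi f^2\ge1/2$ and $\mathbb E\chi f^4\ge1/4$. Two integrations by parts give $|\mathbb E\chi G''|\le A\,\mathbb E|G|$ for every smooth $G$. Apply this to $G=f^2$ and $G=f^4$, whose second derivatives are

$$2(f'^2+ff'')\qquad\text{and}\qquad4f^2(3f'^2+ff'').$$

It follows that $\alpha_1+\alpha_2=O(1)$ and $3\alpha_1+\alpha_2=O(1)$. So $\alpha_1=O(1)$, that is, $|\hat\phi_{j+1}|\le Aj^{-1/2}|\hat\phi_j|$.

*Case 2: $|\hat\phi_j|<j^{-\varepsilon j}$.* Hermite expansion and Cauchy–Schwarz give

$$\|f_j'\|_2^2\le\|f_j\|_2\big(\|f_j'\|_2^2+\|f_j''\|_2^2\big)^{1/2}.$$

By (10) and the boundedness of the Hermite coefficients, this yields $\hat\phi_{j+1}^2\le A|\hat\phi_j|$.

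In both cases,

$$|\hat\phi_{j+1}|\le A\max\big(j^{-1/2}|\hat\phi_j|,\ j^{-\varepsilon j/2}\big).$$

Take $0<\varepsilon'<\min(1/2,\varepsilon/2)$ and put $e_j=j^{\varepsilon'j}|\hat\phi_j|$. Then $e_{j+1}\le\max(e_j,1)$ for all large $j$. So $(\hat\phi_j)$ is negligible, which contradicts the assumption that $\phi$ is broadband.

Thus $\tilde K_\ell=K_\ell$ and $\tilde w_\ell=w_\ell$ for every $\ell$. The recursion for $K_{\ell+1}$ then shows that $\tau_{\tilde\phi_\ell}-\tau_{\phi_\ell}$ is constant, which is the statement about Hermite coefficients. ∎

**Proof of Proposition 3.3.** If $L=1$, then $K_1$ is affine and $\Pi_1=1$. So (5) gives $\Box V=\Box B=0$.

Now let $L\ge2$. Since $\Box R=0$, it suffices to consider the layer terms in (2) and (3). Up to a positive factor that depends only on $(a,b)$, the $\ell$-th term is $v(s)v(t)E$. Here $v$ is a nonzero PSD series, $E=M_\psi(g(C))$, $g=K_\ell$, and $\psi\in\{\phi_\ell,\phi_\ell'\}$ is non-constant.

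Set $a=b=p=q=r\in(0,1)$ and $\rho=g(r)$, and let $r<s,t<1$. Given the shared component $\zeta$ in (9), the pairs $(u_1,u_3)$ and $(u_2,u_4)$ are independent. Hence

$$E=\sum_{i,j\ge0}\mathbb E[f_i^2f_j^2]\left(\frac{g(s)-\rho}{1-\rho}\right)^{i}\left(\frac{g(t)-\rho}{1-\rho}\right)^{j}.$$

So $E$, $\partial_sE$ and $\partial_tE$ are nonnegative. Also $\partial_s\partial_tE>0$, because $\mathbb Ef_1^2=(1-\rho)\tau_\psi'(\rho)>0$. At $s=t$, equation (5) now gives

$$\Box\big(v(s)v(t)E\big)\ \ge\ v(s)^2\left(1-\frac{g'(r)^2}{g'(s)^2}\right)\partial_s\partial_tE .$$

The right side is zero for $\ell=1$. It is positive for $\ell\ge2$, since $K_\ell'$ is then strictly increasing on $(0,1)$. Summing over the layers completes the proof. ∎
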